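# On the worst-case coverage of HPD credible sets for a lower bounded parameter when a sample is observed

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a lower bounded parameter and a truncated right Haar prior, Marchand and Strawderman (2006) showed that the $100(1-\alpha)\%$ HPD credible set has frequentist coverage above $\frac{1-\alpha}{1+\alpha}$ when the pivot has a symmetric unimodal density. With a sample, symmetric errors need not give a symmetric conditional pivot, and we determine what can still be guaranteed. For linear models with a centrally symmetric error density, known exactly or up to scale, we prove that the coverage is at least $\frac{1-\alpha}{2}$. Neither unimodality nor independence is needed. This bound is best possible, for every $\alpha$ and $n$, over i.i.d. location samples of size $n$ with an even density. For i.i.d. location samples with an even log-concave density and known scale, we show that the worst-case coverage is (i) at most $\frac12+\frac1{\sqrt{2n}}$, and at most $\frac78$ when $n=3$, whatever the value of $\alpha$; and (ii) at least $\frac12+\frac{1-3\alpha}{16\sqrt{2n}}$ when $\alpha\le\frac13$. Its limit as $\alpha\to0$ equals $\frac12+\frac{1+o(1)}{\sqrt{2\pi n}}$ for large $n$.

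## 1. Introduction

Let $X_i=\theta+Z_i$, $i=1,\dots,n$, where $\theta\ge0$ and the $Z_i$ are independent with a known even density $f$. We call this the *sample model*. Let $C(\theta)$ be the frequentist coverage of the $100(1-\alpha)\%$ highest posterior density (HPD) set for the flat prior on $[0,\infty)$. For $n=1$ and unimodal $f$, Marchand and Strawderman [7] proved that

$$C(\theta)>\frac{1-\alpha}{1+\alpha}\quad\text{for all }\theta\ge0. \tag{1}$$

Their theorem applies to general linear pivots with a symmetric unimodal density, and contains the normal results of Roe and Woodroofe [11] and Zhang and Woodroofe [12]. For $n=1$ and log-concave $f$, Marchand, Strawderman, Bosa and Lmoudden [9] obtained

$$C(\theta)\ge1-\frac{3\alpha}{2}\quad\text{for all }\theta\ge0. \tag{2}$$

Duisters and Schmidt-Hieber [4] give related results for spike-and-slab priors, again with one observation.

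Samples are handled in [7] by conditioning on the residuals, under the proviso that the conditional density of the pivot is symmetric and unimodal. Symmetry holds for $n\le2$ and for spherically symmetric errors, but it typically fails for $n\ge3$. The conditional density is then skewed to the left as often as to the right. One of these directions is harmless [7, Corollary 2], while the other can give coverage zero [7, Example 1].

Later work deals with asymmetry by widening the choice of procedure. Marchand and Strawderman [8] construct credible intervals, in general not HPD, that satisfy (1) without symmetry. Ghashim, Marchand and Strawderman [6] extend (2) to a class of credible intervals and to some asymmetric pivots. To our knowledge, it has not been decided whether the HPD set itself satisfies (1), or any positive bound free of $f$, in the sample model.

We answer these questions. First, for every $n$ and $\alpha$,

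$$\inf_{f\text{ even}}\ \inf_{\theta\ge0}C(\theta)=\frac{1-\alpha}{2}.$$

The lower bound extends to dependent errors, regression and unknown scale. Second, consider

$$K_n(\alpha)=\inf_{f\text{ even, log-concave}}\ \inf_{\theta\ge0}C(\theta).$$

We show that $K_n(\alpha)-\frac12$ has exact order $n^{-1/2}$ for each fixed $\alpha<\frac13$, and we find the asymptotic constant when $\alpha$ is first sent to $0$. We also show that $K_3(\alpha)\le\frac78$ for every $\alpha$. Hence both (1) and (2) can fail at the 95% level with three log-concave observations. With fifty observations, no credibility level guarantees coverage above $0.6$ throughout the log-concave class.

Section 2 contains the bounds that do not depend on the sample size. Section 3 lists models to which they apply. Section 4 is devoted to $K_n(\alpha)$.

## 2. Reflection symmetric models

Throughout, $\alpha\in(0,1)$ and $\beta=1-\alpha$. We estimate a real function $\tau(\theta)$ under the constraint $\tau(\theta)\ge0$, using the prior $\pi_0(\theta)=\pi(\theta)1_{[0,\infty)}(\tau(\theta))$.

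**Definition 1.** Let $h_x$ be the posterior density of $\tau(\theta)$ under $\pi_0$. As in [3], the HPD set is $I(x)=\{t\ge0:h_x(t)\ge k\}$, where $k$ is the largest constant for which this set has posterior probability at least $\beta$. Its coverage is $C(\theta)=P_\theta(I(X)\ni\tau(\theta))$.

Let $R_x(t)$ be the posterior probability of $\{h_x>h_x(t)\}$. The definition gives

$$R_x(t)<\beta\ \Rightarrow\ t\in I(x),\qquad R_x(t)>\beta\ \Rightarrow\ t\notin I(x). \tag{3}$$

**Assumption 1.** There are statistics $a_1(X)$ and $a_2(X)>0$, an ancillary statistic $V$, densities $g_v$, and a map $v\mapsto v^*$ such that $W=\frac{\tau(\theta)-a_1(X)}{a_2(X)}$ has the following properties.

(i) Under every $\theta$, the density of $W$ given $V=v$ is $g_v$. Under the untruncated prior $\pi$, the posterior density of $W$ given $X=x$ is $g_{V(x)}$.

(ii) We have $g_{v^*}(w)=g_v(-w)$. Under every $\theta$, the triples $(W,V,a_2(X))$ and $(-W,V^*,a_2(X))$ have the same distribution.

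Part (i) is the conditional form of the matching property used in [7]. Part (ii) replaces the symmetry of each $g_v$. The sample model satisfies both, with $a_1=\bar X$, $a_2=1$, $V=(X_i-\bar X)_i$, $v^*=-v$ and $g_v(w)\propto\prod_if(v_i-w)$.

**Definition 2.** Let $g$ be a density and $G$ its probability measure. For $l,u\in[-\infty,\infty]$, let $k^+(l)$ be the largest $k\in[0,\infty]$ such that

$$G\big(\{g\ge k\}\cap[l,\infty)\big)\ge\beta\,G\big([l,\infty)\big).$$

Define $k^-(u)$ in the same way, with $(-\infty,u]$ in place of $[l,\infty)$.

Put $\Lambda=\tau(\theta)/a_2(X)\ge0$. Truncating the prior restricts the posterior of the pivot to the half-line with left endpoint $-a_1(X)/a_2(X)=W-\Lambda$. Almost surely, this half-line has positive mass under $g_V$. Coverage is therefore the event $g_V(W)\ge k^+(W-\Lambda)$, with thresholds computed from $g_V$. By (ii), the reflected event has the same probability, so

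$$2C(\theta)=P_\theta\big(g_V(W)\ge k^+(W-\Lambda)\big)+P_\theta\big(g_V(W)\ge k^-(W+\Lambda)\big). \tag{4}$$

Given $V$, either event may have probability zero. The next lemma shows that their probabilities cannot both be small.

**Lemma 1.** *Let $W$ have an arbitrary density $g$, and let $\Lambda\ge0$ be a random variable, possibly dependent on $W$. Then*

$$P\big(g(W)\ge k^+(W-\Lambda)\big)+P\big(g(W)\ge k^-(W+\Lambda)\big)\ge\beta .$$

*Proof.* For fixed $k$, both sides of the inequality in Definition 2 are continuous in $l$. Hence $k^+$ is upper semicontinuous on $[-\infty,\infty]$, and so is $k^-$.

On the compact set $\{-\infty\le l\le u\le\infty\}$, first maximize $\min\{k^+(l),k^-(u)\}$. Among the maximizers, which form a compact set, choose $(l,u)$ to maximize $\max\{k^+(l),k^-(u)\}$. Raising one threshold while keeping the other would improve the pair in this order. Thus

$$k^+(l')\le k^+(l)\ \text{ for all }l'\le u,\qquad k^-(u')\le k^-(u)\ \text{ for all }u'\ge l. \tag{5}$$

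We claim that, whenever $l'\le w\le u'$,

$$1\{g(w)\ge k^+(l')\}+1\{g(w)\ge k^-(u')\}\ \ge\ 1\{w\ge l,\ g(w)\ge k^+(l)\}+1\{w\le u,\ g(w)\ge k^-(u)\}.$$

If $w\in[l,u]$, then $l'\le u$ and $u'\ge l$, and the claim follows from (5). Otherwise the right side is at most $1$. When it equals $1$, we have

$$g(w)\ge\min\{k^+(l),k^-(u)\}\ge\min\{k^+(l'),k^-(u')\},$$

so the left side is at least $1$. This proves the claim.

Now take $(l',w,u')=(W-\Lambda,W,W+\Lambda)$. The right side has expectation at least $\beta G([l,\infty))+\beta G((-\infty,u])$. This is at least $\beta$, since $l\le u$. □

**Theorem 1.** (a) *Under Assumption 1, $C(\theta)\ge\frac{1-\alpha}2$ for all $\theta$ with $\tau(\theta)\ge0$.*

(b) *In the sample model, for every $n\ge1$ and $\alpha\in(0,1)$, the infimum of $C(0)$ over even densities $f$ equals $\frac{1-\alpha}2$.*

*Proof.* **(a)** Apply Lemma 1 to (4), conditionally on $V$.

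**(b)** Fix $\delta\in(0,1)$ with $(1-\delta)^n>\beta$. Let $B_N$ be the set of real $y$ for which the fractional part of $Ny^{2n}$ is less than $\delta$. Consider the even densities

$$f_N(y)\propto\exp\Big\{\frac1N\Big(\frac{y^2}{2n}-1_{B_N}(y)\Big)\Big\}1_{(-1,1)}(y).$$

Let $\theta=0$. Suppose that the observation $z\in(-1,1)^n$ has distinct coordinates, and put $b=1+\min_iz_i$. The posterior is supported on $[0,b)$, where it is proportional to $e^{\Psi(t)/N}$ with

$$\Psi(t)=\frac1{2n}\sum_i(z_i-t)^2-\#\{i:z_i-t\in B_N\}.$$

Let $T_N$ be the set of $t\in(0,b)$ for which no $z_i-t$ lies in $B_N$. We have $\Psi\ge0$ on $T_N$ and $\Psi<0$ on the rest of $(0,b)$. So $T_N$ has posterior probability at least $|T_N|/b$, where $|\cdot|$ denotes Lebesgue measure.

We show that $|T_N|/b\to(1-\delta)^n$ as $N\to\infty$. For integers $j_1,\dots,j_n$, not all zero, the polynomial $p(t)=\sum_ij_i(z_i-t)^{2n}$ is nonconstant. Indeed, its first $n$ coefficients are nonzero multiples of $\sum_ij_iz_i^d$ for $0\le d<n$, and the Vandermonde matrix is invertible. Hence $p$ maps the uniform distribution on $(0,b)$ to an absolutely continuous one, and the Riemann–Lebesgue lemma gives $\int_0^be^{2\pi\mathrm iNp(t)}dt\to0$. By Weyl's criterion, for $t$ uniform on $(0,b)$, the vector $(N(z_i-t)^{2n})_i$ modulo $1$ converges in law to the uniform distribution on the torus. The stated limit follows. The same argument gives $|B_N\cap(-1,1)|/2\to\delta$.

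Next, $\Psi(t)>\Psi(0)$ throughout $T_N$ in each of two cases. If some $z_i\in B_N$, this holds because $\Psi(0)<0$. If $\bar z\le0$, it holds because $\sum_i(z_i-t)^2$ is strictly increasing for $t\ge0$. By (3), the coverage event is therefore contained in

$$\{|T_N|\le\beta b\}\ \cup\ \{\bar z>0\text{ and no }z_i\in B_N\}.$$

Under the uniform distribution on $(-1,1)^n$, the probability of the first set tends to $0$. By symmetry, that of the second tends to $\frac12(1-\delta)^n$. The law of the sample tends to this uniform distribution in total variation, so $\limsup_NC(0)\le\frac12(1-\delta)^n$. Let $(1-\delta)^n$ decrease to $\beta$ and use part (a). □

The densities $f_N$ have many modes. With a known scale, unimodal posteriors and $\alpha\le\frac13$, the guarantee improves to $\frac12$, with a margin that we will need in Section 4.

**Definition 3.** An integrable function $g\ge0$ is unimodal with mode $m$ if it is nondecreasing on $(-\infty,m)$ and nonincreasing on $(m,\infty)$. For such $g$, let

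$$M(g)=\sup_{m\text{ a mode}}\ \min\Big\{\int_{-\infty}^mg,\ \int_m^\infty g\Big\}.$$

For a density with a unique mode, $1-2M(g)$ is the absolute value of the skewness measure of Arnold and Groeneveld [1].

**Lemma 2.** *Let $W$ have a unimodal density $g$, and let $\alpha\le\frac13$. For $\lambda\ge0$, put*

$$c^\pm(\lambda)=P\big(g(W)\ge k^\pm(W\mp\lambda)\big),\qquad\Gamma(\lambda)=c^+(\lambda)+c^-(\lambda)-1 .$$

*Then $\Gamma(0)\ge\beta M(g)$ and $\Gamma(\lambda)\ge\frac{1-3\alpha}{1-\alpha}\Gamma(0)$.*

*Proof.* Let $m$ be any mode, and put $H_w=\{g>g(w)\}$. The randomized probability integral transform gives

$$P\big(G(H_W)<x\big)\ge x,\qquad 0\le x\le1. \tag{6}$$

Say that $w$ *fails at* $\lambda$ if $g(w)<k^+(w-\lambda)$. This implies

$$G\big(H_w\cap[w-\lambda,\infty)\big)\ge\beta\,G\big([w-\lambda,\infty)\big). \tag{7}$$

Take first $\lambda=0$. For $w>m$ we have $H_w\subset(-\infty,w)$, so by (7) the failing points $w>m$ have probability zero. A point $w<m$ does not fail if $G(H_w)<\beta G([m,\infty))$. The reflected statements hold for $k^-$. Thus at least one of the two events defining $c^\pm(0)$ occurs almost surely, and both occur when

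$$G(H_W)<\beta\min\{G((-\infty,m]),\,G([m,\infty))\}.$$

The first assertion now follows from (6).

Let $\lambda>0$ and $\kappa=\alpha/\beta\le\frac12$. By unimodality, there is a closed interval $J\ni m$ of length $\lambda$ such that the values of $g$ inside $J$ are, apart from finitely many points, at least as large as those outside. Its mass $Q=G(J)$ is maximal among intervals of length $\lambda$. Let $p$ and $q$ be the masses to its left and right.

Suppose that $w>m$ fails at $\lambda$, and put $y=G([w-\lambda,w])\le Q$. Then (7) gives $y\ge\beta\{y+G([w,\infty))\}$, so that $G([w,\infty))\le\kappa Q$. Hence

$$P(W>m,\ W\text{ fails at }\lambda)\le\kappa Q. \tag{8}$$

If $w<m$ fails at $\lambda$, then $\{g\ge k^+(w-\lambda)\}$ lies to the right of $w$ and has mass at least $\beta G([w,\infty))$. Thus $k^+(w)\ge k^+(w-\lambda)$, and $w$ also fails at $0$. Together with (8), this gives

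$$c^+(\lambda)\ge c^+(0)-\kappa Q. \tag{9}$$

For a second bound, note from (7) that a failing $w\in J$ has $G(H_w)\ge\beta(Q+q)$. By (6) applied to the density $g1_J/Q$, such points have mass at most

$$\big(Q-\beta(Q+q)\big)^+=\beta(\kappa Q-q)^+.$$

By (8), the failing points to the right of $J$ have mass at most $\min(q,\kappa Q)$. These two bounds sum to at most $\kappa Q$, so

$$c^+(\lambda)\ge1-p-\kappa Q. \tag{10}$$

Adding (9) and (10) to their respective reflections, and using $p+q+Q=1$, we obtain

$$\Gamma(\lambda)\ge\max\{\Gamma(0),Q\}-2\kappa Q\ge(1-2\kappa)\Gamma(0).$$

Finally, $1-2\kappa=\frac{1-3\alpha}{1-\alpha}$. □

**Theorem 2.** *Suppose that Assumption 1 holds with $a_2=1$ and unimodal densities $g_v$, and that $\alpha\le\frac13$. Let $C_0$ be the coverage when $\tau(\theta)=0$. Then, for all $\theta$ with $\tau(\theta)\ge0$,*

$$C(\theta)-\frac12\ \ge\ \frac{1-3\alpha}{1-\alpha}\Big(C_0-\frac12\Big)\ \ge\ \frac{1-3\alpha}{2}\,E\,M(g_V)\ \ge\ 0 .$$

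*Proof.* Apply Lemma 2 to (4) conditionally on $V$, with $\lambda=\tau(\theta)$. Then average over the law of $V$, which is free of $\theta$. □

## 3. Examples

We list some models covered by Section 2. The last one shows that the constant $\frac12$ in Theorem 2 cannot be raised.

(a) (linear model, known scale) Let $X=D\gamma+Z$, where $D$ is an $n\times p$ matrix of rank $p$ and $Z$ has a density with $F(z)=F(-z)$. Let $\tau=c'\gamma\ge0$ with $c\neq0$, and let $\pi$ be flat. With $\hat\gamma$ the least squares estimator, take $a_1=c'\hat\gamma$, $a_2=1$ and $V=X-D\hat\gamma$.

Put $U=\gamma-\hat\gamma$, so that $W=c'U$ and $Z=V-DU$. The conditional density of $U$ given $V=v$ and its posterior density are both proportional to $F(v-Du)$. Changing the sign of $Z$ changes the signs of $U$ and $V$. So Assumption 1 holds with $v^*=-v$, and Theorem 1(a) applies. If $F$ is log-concave, then so is $g_v$, because marginals preserve log-concavity [10]. Theorem 2 then applies as well.

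(b) (linear model, unknown scale) Let $X=D\gamma+\sigma Z$, with $D$, $F$ and $\tau$ as in (a), $n>p$ and $\pi(\gamma,\sigma)=1/\sigma$. Take $a_1=c'\hat\gamma$, $a_2=S=\|X-D\hat\gamma\|$, $V=(X-D\hat\gamma)/S$ and $U=(\gamma-\hat\gamma)/S$. Then $Z=(S/\sigma)(V-DU)$. The conditional and posterior densities of $(U,S/\sigma)$ at $(u,r)$ are both proportional to $r^{n-1}F(r(v-Du))$. Changing the sign of $Z$ reverses $U$ and $V$ and leaves $S$ unchanged. Theorem 1(a) therefore applies.

(c) (ordered locations, asymmetric errors) Take two independent samples of equal size, with locations $\theta_1\ge\theta_2$ and a common error density that need not be even. Let $\tau=\theta_1-\theta_2$. Exchanging the two error vectors reverses $W$, exchanges the two residual vectors and preserves $S$. With $v^*$ defined by this exchange, the conclusions of (a) and (b) remain valid.

(d) (truncated normal sample) In the sample model, let $f$ be the standard normal density truncated to a fixed interval $[-c,c]$, and let $\theta=0$. The posterior is proportional to $e^{-n(t-\bar Z)^2/2}$ on $[0,b]$, where $b=c+\min_iZ_i$.

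If $\bar Z\le0$, the true value is the posterior mode and is covered. If $\bar Z>b/2$, the true value has the lowest posterior density on $[0,b]$ and belongs to no HPD set. Now $b=O_P(1/n)$, while $\sqrt n\,\bar Z$ has a nondegenerate normal limit. Hence $C(0)\to\frac12$ as $n\to\infty$, for every $\alpha$.

## 4. Log-concave models

We return to the sample model and show that the rate $n^{-1/2}$ suggested by Example (d) is the true worst-case rate among log-concave densities. HPD sets grow as $\alpha$ decreases, so the limit $K_n(0+)=\sup_\alpha K_n(\alpha)$ exists. It is the most that can be guaranteed by raising the credibility level.

**Definition 4.** With independent uniform signs $\varepsilon_i$ and independent $U_i$ uniform on $(-1,1)$, let

$$\rho_n=\frac1nE|\varepsilon_1+\dots+\varepsilon_n|,\qquad\omega_n=P(|U_1+\dots+U_{n-1}|\le1).$$

It is classical that $\rho_n=\binom{2j}{j}4^{-j}$ with $j=\lfloor n/2\rfloor$. Thus $\rho_n\ge1/\sqrt{2n}$ and $\rho_n\sim\sqrt{2/(\pi n)}$.

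The number $\omega_n$ is twice the density of $U_1+\dots+U_n$ at $0$, so $\omega_n=\frac1\pi\int_{\mathbb R}(\frac{\sin u}{u})^ndu$. Ball's inequality [2] states that $\frac1\pi\int_{\mathbb R}|\frac{\sin u}u|^pdu\le\sqrt{2/p}$ for $p\ge2$. Hence $\omega_n\le\sqrt{2/n}$ for all $n$. Also $\omega_3=\frac34$ and $\omega_4=\frac23$.

We begin with an elementary inequality for symmetric sums. Its proof is the familiar influence calculation for weighted majorities, and related sharp bounds appear in [5].

**Lemma 3.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. and symmetric with $|\xi_i|\le a$, and let $S_j=\xi_1+\dots+\xi_j$. Then*

$$E\big[|\xi_n|\,1\{|S_{n-1}|\le|\xi_n|\}\big]\ge\rho_nE|\xi_n|\qquad\text{and}\qquad P(|S_{n-1}|\le a)\ge\rho_n .$$

*Proof.* Jensen's inequality, applied conditionally on the signs, gives $E|S_n|\ge n\rho_nE|\xi_n|$. By exchangeability, $E|S_n|=nE[\xi_n\operatorname{sgn}S_n]$. The average of $\xi_n\operatorname{sgn}S_n$ over the sign of $\xi_n$ is at most $|\xi_n|1\{|S_{n-1}|\le|\xi_n|\}$. This proves the first inequality. The second follows by independence if $E|\xi_n|>0$, and is trivial otherwise. □

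The next lemma limits how one-sided the likelihood can be on average.

**Lemma 4.** *In the sample model with $f$ even and log-concave, $E\,M(g_V)\ge\rho_n/8$.*

*Proof.* Suppose first that $f$ is positive and smooth, and that $s=-f'/f$ satisfies $\inf s'>0$. After rescaling, we may take $f(0)=1$.

*Step 1: centering at the mode.* Each $z\in\mathbb R^n$ is uniquely of the form $z_i=y_i+u$ with $y\in\Sigma=\{y:\sum_is(y_i)=0\}$. Parametrize $\Sigma$ by $y_1,\dots,y_{n-1}$. Computing the Jacobian gives $dz=\nu(dy)\,du$, where

$$\nu(dy)=\sum_{i=1}^n\frac{s'(y_i)}{s'(y_n)}\,dy_1\cdots dy_{n-1}.$$

The $i$th term is Lebesgue measure in the coordinates $(y_j)_{j\ne i}$. Hence the $\nu$-integral of a permutation invariant function is $n$ times its integral against $dy_1\cdots dy_{n-1}$.

Conditioning on $V$ is the same as conditioning on $y$, and $u\mapsto\prod_if(y_i+u)$ has its mode at $0$. Since $f(y_i\pm t)\ge f(|y_i|+t)$ for $t\geq0$,

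$$\begin{aligned}E\,M(g_V)&=\int_\Sigma\Big(\min_\pm\int_0^\infty\prod_{i=1}^nf(y_i\pm t)\,dt\Big)\nu(dy)\\&\ge n\int_0^{1/4}\!\!\int\prod_{i=1}^nf(|y_i|+t)\,dy_1\cdots dy_{n-1}\,dt .\end{aligned} \tag{11}$$

*Step 2: truncation.* A log-concave density has a nondecreasing hazard rate, so

$$f(x)\ge2f(0)P(Z_1>x),\qquad x\ge0. \tag{12}$$

Fix $t\in(0,\frac14)$. By (12), $f(t)\ge1-2t>\frac12$. The ratio $f(x+t)/f(x)$ decreases continuously to $0$ as $x\to\infty$, so it equals $\frac12$ at some $x_t>0$.

For $x\ge x_t$ we have $f(x+t)\le f(x)-f(x+t)$. Therefore $\int_{x_t}^\infty f(x+t)\,dx\le\int_{x_t}^{x_t+t}f\le t$. It follows that the function $h(y)=f(|y|+t)1\{|y|\le x_t\}$ has total mass

$$\mu_t=1-2\int_0^tf-2\int_{x_t}^\infty f(x+t)\,dx\ \ge\ 1-4t .$$

*Step 3: the last coordinate.* Let $Y_1,\dots,Y_{n-1}$ be i.i.d. with density $h/\mu_t$, and define $Y^*$ by $s(Y^*)=-\sum_{j<n}s(Y_j)$. The inner integral in the second line of (11) is at least $\mu_t^{n-1}Eh(Y^*)$. Put

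$$\Phi(x)=P(|Y^*|\le x)=P\Big(\Big|\sum_{j<n}s(Y_j)\Big|\le s(x)\Big).$$

Since $-f'=sf$, Fubini's theorem gives

$$Eh(Y^*)=\int_0^{x_t}s(x+t)f(x+t)\Phi(x)\,dx+f(x_t+t)\Phi(x_t).$$

Use $s(x+t)\ge s(x)$, and then both parts of Lemma 3 with $\xi_j$ distributed as $s(Y_j)$ and $a=s(x_t)$. Since $f(x+t)\ge f(x)/2$ on $[0,x_t]$, we obtain

$$Eh(Y^*)\ge\rho_n\int_0^{x_t}s(x)f(x+t)\,dx+\rho_nf(x_t+t)\ge\frac{\rho_n}2\Big(\int_0^{x_t}sf+f(x_t)\Big)=\frac{\rho_n}2 .$$

Substituting in (11) yields

$$E\,M(g_V)\ge\frac{\rho_n}2\int_0^{1/4}n(1-4t)^{n-1}dt=\frac{\rho_n}8 .$$

*Step 4: general $f$.* Convolve $f$ with the $N(0,1/j)$ density, multiply by $e^{-x^2/j}$, and normalize. Convolution preserves log-concavity [10], so the resulting densities $f_j$ satisfy the conditions above. They are uniformly bounded and converge to $f$ in $L^1$.

For $v\in\mathbb R^{n-1}$, let $L_v(u)=f(u)\prod_{i<n}f(v_i+u)$, so that $E\,M(g_V)=\int M(L_v)\,dv$. Define $L_{j,v}$ likewise from $f_j$. Then $L_{j,v}\to L_v$ in $L^1(\mathbb R)$ for each $v$.

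Suppose that $\int L_v>0$ and that modes of $L_{j,v}$ converge along a subsequence to $m\in[-\infty,\infty]$. If $m$ is infinite, the minimum in Definition 3 tends to $0$. If $m$ is finite, the primitive of $L_v$ is convex to the left of $m$ and concave to its right, so $m$ is a mode of $L_v$. Hence $\limsup_jM(L_{j,v})\le M(L_v)$, and this also holds when $\int L_v=0$.

Finally, apply Fatou's lemma in $v$ to $\int L_{j,v}-M(L_{j,v})\ge0$, noting that $\iint L_{j,v}=\iint L_v=1$. This gives $\int M(L_v)\,dv\ge\limsup_j\int M(L_{j,v})\,dv\ge\rho_n/8$. □

The remaining bounds come from comparing the likelihood at $0$ with the likelihood at the point where the smallest residual reaches $-1$. Let $\psi$ be even, convex and finite on $[-1,1]$. For $z\in(-1,1)^n$, put

$$b=1+\min_iz_i,\qquad r=1-\tfrac b2,\qquad\Delta(y)=\psi(y+\tfrac b2)-\psi(y-\tfrac b2).$$

The function $\Delta$ is odd and nondecreasing on $[-r,r]$. Define

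$$A_\psi=\Big\{z\in(-1,1)^n:\sum_i\psi(z_i-b)<\sum_i\psi(z_i)\Big\}.$$

Suppose that the $Z_i$ are i.i.d. with a density $q$ on $(-1,1)$. Condition on $b$ and on the index of the minimum, which we relabel as $n$. Then $Z_n-\frac b2=-r$. The variables $Y_j=Z_j-\frac b2$, $j<n$, are i.i.d. on $(-r,r)$ with density proportional to $q(y+\frac b2)$. Moreover,

$$Z\in A_\psi\iff\sum_{j<n}\Delta(Y_j)>\Delta(r). \tag{13}$$

**Lemma 5.** (a) *Let $\psi$ be even and strictly convex on $\mathbb R$, and let $q$ be uniform. Then, for every $\alpha$,*

$$K_n(\alpha)\le\frac12+\frac12P\Big(\Big|\sum_{j<n}\Delta(Y_j)\Big|\le\Delta(r)\Big).$$

(b) *Let $0<\delta<\frac12$ and $\alpha<\delta^{n+1}/2$. Then, for every even log-concave $f$,*

$$C(0)\ge(1-2\delta)^n\,\frac{1+\rho_n}2 .$$

*Proof.* **(a)** Take $f(x)\propto\exp\{-\epsilon\psi(x)-x^{2N}\}$ with $\epsilon>0$, and let $\theta=0$. Fix $z\in A_\psi$, and put $\ell(t)=\exp\{-\epsilon\sum_i\psi(z_i-t)\}$. By convexity, $\ell(t)>\ell(0)$ on $(0,b)$.

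The unnormalized likelihood is bounded by the integrable function $\ell$. As $N\to\infty$, it converges to $\ell(t)$ on $[0,b)$ and to $0$ on $(b,\infty)$. Thus $R_z(0)\to1$, and (3) gives $0\notin I(z)$ for large $N$.

By Fatou's lemma, $\limsup_NC(0)\le1-P(Z\in A_\psi)$, where the $Z_i$ have density proportional to $e^{-\epsilon\psi}$ on $(-1,1)$. Let $\epsilon\to0$, so that this density becomes uniform. The sum in (13) is then symmetric given $b$, and the result follows.

**(b)** Rescale so that $P(Z_1>1)=\delta$, and define $x_1>1$ by $P(Z_1>x_1)=\delta/2$. Then $(x_1-1)f(0)\ge\delta/2$. By (12), $f\ge\delta f(0)$ on $[-x_1,x_1]$.

Work on the event $\Omega=\{\max_i|Z_i|<1\}$, which has probability $(1-2\delta)^n$. The likelihood $L(t)=\prod_if(Z_i-t)$ has integral at most $f(0)^{n-1}$, and it is at least $(\delta f(0))^n$ on $[b,b+x_1-1]$. So $[b,\infty)$ has posterior probability at least $\delta^{n+1}/2>\alpha$.

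Take $\psi=-\log f$. If $Z\notin A_\psi$, then $L(b)\le L(0)$, and log-concavity gives $L\le L(0)$ on $[b,\infty)$. Hence $R_Z(0)<\beta$, and $0$ is covered.

It remains to bound $P(Z\in A_\psi\mid\Omega)$. In (13), $q$ is now proportional to $f$ on $(-1,1)$, and $f(y+\frac b2)\le f(-y+\frac b2)$ for $y\ge0$. Given the $|Y_j|$, the signs of the $Y_j$ are therefore independent, and each is positive with probability at most $\frac12$. Replacing them by uniform signs can only increase the probability of the event in (13). Lemma 3, with $\xi_j=\varepsilon_j\Delta(|Y_j|)$ and $a=\Delta(r)$, then gives $P(Z\in A_\psi\mid\Omega)\le(1-\rho_n)/2$. □

**Theorem 3.** *The worst-case coverage $K_n(\alpha)$ over even log-concave densities in the sample model satisfies the following.*

(a) *For all $n$ and all $\alpha\in(0,1)$,*
$$K_n(\alpha)\le\frac{1+\omega_n}2\le\frac12+\frac1{\sqrt{2n}}.$$
*In particular, $K_3(\alpha)\le\frac78$ and $K_4(\alpha)\le\frac56$.*

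(b) *For all $n$ and all $\alpha\le\frac13$,*
$$K_n(\alpha)\ge\frac12+\frac{1-3\alpha}{16}\rho_n\ge\frac12+\frac{1-3\alpha}{16\sqrt{2n}}.$$

(c) *For all $n$, $K_n(0+)\ge\frac{1+\rho_n}2$. As $n\to\infty$,*
$$K_n(0+)=\frac12+\frac{1+o(1)}{\sqrt{2\pi n}}.$$

*Proof.* **(a)** Take $\psi(x)=x^2$ in Lemma 5(a). Then $\Delta(y)=2by$, and the $Y_j/r$ are uniform on $(-1,1)$. So the probability in that lemma equals $\omega_n$.

**(b)** Each $g_v$ is log-concave, hence unimodal. Combine Theorem 2 with Lemma 4.

**(c)** By Theorem 2 and Lemma 5(b), for $\alpha<\delta^{n+1}/2$,

$$K_n(\alpha)\ge\frac12+\frac{1-3\alpha}{1-\alpha}\Big((1-2\delta)^n\frac{1+\rho_n}2-\frac12\Big).$$

Letting $\alpha\to0$ and then $\delta\to0$ gives the first assertion. Since $\rho_n/2\sim1/\sqrt{2\pi n}$, only a matching upper bound remains.

Fix $\eta>0$, and take $\psi(x)=|x|+\eta x^2/2$ in Lemma 5(a). Let $n\ge4$. The event $b>n^{-1/2}$ has probability $(1-n^{-1/2}/2)^n=o(n^{-1/2})$, so we may condition on a value $b\le n^{-1/2}$. Then

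$$\Delta(y)=b(\operatorname{sgn}y+\eta y)\ \text{ for }|y|\ge\tfrac b2,\qquad\Delta(r)\le b(1+\eta).$$

Let $N$ be the number of $j<n$ with $|Y_j|\ge b/2$. Each index is left out with probability $b/(2-b)\le n^{-1/2}$. Chebyshev's inequality therefore gives $N\ge n-n^{3/4}$ outside an event of probability $O(1/n)$.

Condition further on this set of indices and on the other $Y_j$. The $N$ remaining variables $\Delta(Y_j)/b$ are i.i.d. with characteristic function

$$\varphi(u)=\cos(c_1u)\,\frac{\sin(c_2u)}{c_2u},\qquad c_1=1+\frac\eta2,\quad c_2=\frac{\eta(1-b)}2\in\Big[\frac\eta4,\frac\eta2\Big].$$

For $|c_1u|\le\pi/2$ we have $|\varphi(u)|\le e^{-u^2/2}$. For the other values of $u$, the second factor of $\varphi$ is square integrable and bounded in modulus away from $1$, uniformly in $b$. The density of the sum of these $N$ variables is therefore at most

$$\frac1{2\pi}\int|\varphi|^N\le\frac1{\sqrt{2\pi N}}+O(\zeta^N),$$

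where $\zeta<1$ and the implied constant depend only on $\eta$.

The event in Lemma 5(a) confines this sum to an interval of length at most $2(1+\eta)$. Hence

$$K_n(0+)\le\frac12+\frac{(1+\eta)(1+o(1))}{\sqrt{2\pi n}}.$$

Since $\eta>0$ is arbitrary, the proof is complete. □

**Remark 1.** (a) The densities used for Theorem 3(a) are proportional to $\exp(-\epsilon x^2-x^{2N})$. They are positive, real analytic and strictly log-concave. The failure of (1) and (2) therefore does not require bounded support or discontinuities. In all our constructions the posterior has no flat pieces of positive height, so the HPD set has credibility exactly $1-\alpha$.

(b) The low coverage is not confined to the boundary point. In the sample model, $R_X(\theta)$ is a continuous function of $\theta$ for almost every fixed error vector $Z$. Our upper bounds all rest on the strict inequality $R_X(0)>\beta$. By Fatou's lemma, they also bound $\limsup_{\theta\downarrow0}C(\theta)$.

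(c) The loss is due to the choice of the HPD set rather than to the prior. For the same models and prior, the modified equal-tails intervals of [8] satisfy (1) for every $n$. Theorem 3 shows that some departure from the HPD set is needed to retain (1), even with symmetric log-concave errors.

Several questions remain. We have not found $K_n(\alpha)$ exactly, nor the constant in its $n^{-1/2}$ term for fixed $\alpha$. For even unimodal densities that need not be log-concave, our results place the worst-case coverage over all sample sizes between $\frac{1-\alpha}2$ and $\frac12$, but do not identify it. For i.i.d. even log-concave errors with unknown scale, we have only the lower bound $\frac{1-\alpha}2$.
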